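\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem \ref{thm:main}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}
\DeclareMathOperator{\tr}{tr}

\title{Smoothing Across Scales: A Short Proof that FLIPD\\ Recovers Local Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data lies on low-dimensional submanifolds of $\R^D$, the dimension $d$ of the submanifold through a given point is called its \emph{local intrinsic dimension} (LID). FLIPD estimates this number with a diffusion model. It rests on a theorem of Kamkari et al.: after convolution with Gaussian noise, the derivative of the log density with respect to the log standard deviation tends to $d-D$ as the noise vanishes. We give a three-paragraph proof of this theorem. Up to an explicit factor, the noisy density is a one-dimensional convolution, in the log scale, of a bounded function with a fixed kernel. The theorem follows because the derivative of that kernel integrates to zero. The proof needs no auxiliary lemma, no splitting of integrals into near and far parts, and no Gaussian moments, and it does not use the original second moment assumption. The data enters only through the probabilities of small balls, so the same proof also covers curved submanifolds.
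\end{abstract}

\section{Introduction}

According to the manifold hypothesis \citep{bengio2013}, data in $\R^D$ typically varies along far fewer than $D$ directions. The number of such directions at a point $x$ is its \emph{local intrinsic dimension} (LID), which has been used to measure the complexity of images \citep{kamkari2024} and to detect adversarial examples \citep{ma2018}. \citet{kamkari2024} introduced FLIPD, an estimator which reads LID off a pre-trained diffusion model by measuring how fast the density at $x$ changes as noise is added. Here we ask for the simplest reason that this rate of change reveals the dimension.

The main theorem of \citep{kamkari2024} establishes the link for data on an affine subspace, and \citet{leung2025} later extended it to smooth submanifolds. Both proofs reduce the claim to a ratio of two integrals over the data manifold, and most of their effort goes into estimating these integrals. A shorter argument is known \citep{tempczyk2024}, but it requires a density with two bounded derivatives, whereas the theorem asks only for continuity.

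We avoid these estimates by working with the probability of a ball around $x$, divided by the $d$th power of its radius. This ratio is automatically bounded, even when the density is not. Adding Gaussian noise amounts to smoothing the ratio in the log radius, a device we borrow from the boundary theory of harmonic functions \citep{rudin1978, logunov2013, sarkar2020}. Changing the noise level then only translates the smoothing kernel, which makes the derivative easy to handle.

The contributions of this paper are: $(i)$ a short proof of the theorem of \citep{kamkari2024} at full strength, given in its entirety in Appendix~\ref{app:main}; $(ii)$ the removal of its second moment assumption; and $(iii)$ a derivation of the Gaussian results of \citep{leung2025} from the same proof, for submanifolds which are only $C^1$ and again without moment assumptions.

\section{Background and Related Work}

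\subsection{Gaussian Convolutions and FLIPD}

\paragraph{Setup} Let $X$ be a random vector in $\R^D$ drawn from the data distribution. Adding independent Gaussian noise of standard deviation $e^\delta$ to $X$ produces the density
\begin{equation}\label{eq:rho}
    \varrho(x,\delta) \coloneqq (2\pi)^{-D/2} e^{-D\delta}\, \E\left[\exp\left(-\tfrac12 e^{-2\delta}\norm{X-x}^2\right)\right] > 0.
\end{equation}
When $X$ lies on a $d$-dimensional submanifold, $p$ denotes its density with respect to $d$-dimensional volume; this is written $p(\cdot,0)$ in \citep{kamkari2024}. We write $\omega_d$ for the volume of the unit ball in $\R^d$. For $d=0$, volume means counting measure and $\omega_0=1$.

\paragraph{LIDL and FLIPD} The LIDL estimator of \citet{tempczyk2022} is based on the expansion
\begin{equation}\label{eq:lidl}
    \log\varrho(x,\delta) = (d-D)\delta + \mathcal{O}(1) \quad\text{as } \delta\to-\infty,
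\end{equation}
which holds under regularity conditions at a point $x$ of LID $d$. FLIPD uses the derivative of the left side. For a diffusion model \citep{song2021} with transition kernel $\mathcal{N}(\psi(t)x_0,\sigma^2(t)I_D)$ and score $s$, \citet{kamkari2024} obtain from the Fokker-Planck equation that
\begin{equation}
    \frac{\partial}{\partial\delta}\log\varrho(x,\delta) = \sigma^2(t)\Big(\tr \nabla s\big(\psi(t)x,t\big) + \big\lVert s\big(\psi(t)x,t\big)\big\rVert_2^2\Big), \quad\text{where } e^\delta=\frac{\sigma(t)}{\psi(t)}.
\end{equation}
FLIPD is $D$ plus the right side, evaluated with a learned score at a small time $t$. Its soundness is therefore the statement
\begin{equation}\label{eq:goal}
    \lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta) = d-D.
\end{equation}
This statement concerns only the function in Equation~\ref{eq:rho}, so diffusion models play no further role. It is not a formal consequence of Equation~\ref{eq:lidl}: the function $(d-D)\delta+\sin\delta$ has the same expansion, but its derivative has no limit.

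\subsection{Soundness and How It Has Been Proved}\label{sec:prior}

\paragraph{Affine subspaces} Theorem 3.1 of \citet{kamkari2024} gives Equation~\ref{eq:goal} for a continuous density with finite second moments on an affine subspace, at any point where $p(x)>0$. Their proof identifies the subspace with $\R^d$, factors the Gaussian, and reduces the claim to
\begin{equation}\label{eq:old}
    \lim_{\delta\to-\infty}\frac{e^{-2\delta}\int_{\R^d} p(x-y)\norm{y}^2\,\mathcal{N}(y;0,e^{2\delta}I_d)\,\rd y}{\int_{\R^d} p(x-y)\,\mathcal{N}(y;0,e^{2\delta}I_d)\,\rd y} = d.
\end{equation}
Both integrals are then split at a small radius. Four remainder terms are bounded using continuity, a lemma on Gaussian tails, and the moment assumption. Finally, upper and lower limits are taken in $\delta$, and two auxiliary parameters are sent to zero.

\paragraph{Curved submanifolds} \citet{leung2025} prove Equation~\ref{eq:goal} on smooth submanifolds and on separated unions of them, assuming a finite second moment in geodesic distance. They make the same reduction, and treat the numerator and denominator in two propositions whose proofs use differential geometry. They also relate LID to ball probabilities, in a separate theorem about uniform noise. On compact regular manifolds, with densities bounded below and of H\"older smoothness above two, \citet{seo2026} obtain a uniform error of order $e^{2\delta}$.

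\paragraph{The heat equation} \citet{tempczyk2024} give a short proof in the affine case by moving a Laplacian onto $p$. This requires $p$ to be bounded, with bounded continuous first and second derivatives. Their preprint also states that the asymptotics in Equations~\ref{eq:lidl} and~\ref{eq:goal} are equivalent for any positive differentiable function. The example above shows that this fails in general, so it does not provide a shortcut to the theorem.

\paragraph{Classical tools} The ingredients of our proof are old. Writing a function as a superposition of indicators is the layer cake representation \citep[Theorem 1.13]{lieb2001}. \citet{rudin1978} studied Poisson integrals through convolutions, in the scale variable, of the normalized mass of balls. \citet{logunov2013} extended this method to other powers of the radius, and \citet{sarkar2020} to other radial kernels, including the Gaussian. Our boundedness and dominated convergence steps have close counterparts in Lemmas 2.6 and 2.8 of \citep{sarkar2020}. Corollary~\ref{cor:balls} below could also be deduced from Karamata's theorem on Laplace transforms and the monotone density theorem \citep[Section 1.7]{bingham1987}. We invoke none of these results. What we add is the observation that differentiating the convolution in scale proves the soundness of FLIPD directly.

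\section{Method}

We first rewrite $\varrho$ in a form which is easy to differentiate, then state the theorem, and finally record what else its proof gives.

\subsection{Gaussian Noise as Smoothing Across Scales}

Fix $x$, and for a log radius $u\in\R$ let
\begin{equation}\label{eq:mk}
    m(u) \coloneqq e^{-du}\,\Prob\big(\norm{X-x}\le e^u\big), \quad\text{and}\quad k(u) \coloneqq \exp\left((d+2)u-\tfrac12 e^{2u}\right).
\end{equation}
The function $m$ is the normalized probability of a ball, and $k$ is a smooth bump which depends only on $d$. A Gaussian is a superposition of indicators of balls, and as we verify in Appendix~\ref{app:main}, this gives
\begin{equation}\label{eq:conv}
    \varrho(x,\delta) = (2\pi)^{-D/2}\, e^{(d-D)\delta}\int_\R m(u)\,k(u-\delta)\,\rd u.
\end{equation}
The exponential factor supplies the slope $d-D$. The integral is a moving average of $m$, up to a constant factor. If $m$ levels off at small radii, then this average flattens as well, whether or not $m$ is differentiable.

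\subsection{Soundness of FLIPD}

This leads to Theorem 3.1 of \citet{kamkari2024}, which we state without the moment assumption and with continuity required only at $x$.

\begin{theorem}[FLIPD Soundness on Affine Subspaces]\label{thm:main}
Suppose that $X$ takes values in a $d$-dimensional affine subspace $\mathcal{L}\subseteq\R^D$, on which it has density $p$. At every $x\in\mathcal{L}$ where $p$ is continuous and positive,
\[
    \lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta) = d-D.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\paragraph{Why the proof is simpler} A continuous density can be unbounded, so rescaling $y$ in Equation~\ref{eq:old} does not by itself provide a dominating function. This is what the split into near and far parts, and the estimate of the far part, are there to handle. In our proof, the fact that probabilities are at most $1$ does this job, since it makes $m$ bounded. Equation~\ref{eq:old} also requires evaluating two Gaussian integrals to see that their ratio is exactly $d$. We only need that $k$ is positive and vanishes at $\pm\infty$. Lastly, we choose no coordinates and take a single limit, with no auxiliary parameters.

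\subsection{Beyond Affine Subspaces}

The hypotheses on $\mathcal{L}$ and $p$ serve only to show that $m$ has a positive limit at $-\infty$. We can therefore assume this instead.

\begin{corollary}[FLIPD Soundness from Ball Probabilities]\label{cor:balls}
Let $X$ be any random vector in $\R^D$, let $x\in\R^D$, and let $d\ge0$. Equation~\ref{eq:goal} holds whenever $r^{-d}\,\Prob(\norm{X-x}\le r)$ has a finite positive limit as $r\searrow0$.
\end{corollary}

For curved submanifolds, it then remains only to compute the probability of a small ball.

\begin{corollary}[FLIPD Soundness on $C^1$ Submanifolds]\label{cor:curved}
Let $\mathcal{M}\subseteq\R^D$ be a $d$-dimensional embedded $C^1$ submanifold without boundary, and let $x\in\mathcal{M}$. Suppose that, within some neighbourhood of $x$ in $\R^D$, the law of $X$ is carried by $\mathcal{M}$ and has density $p$ on it. If $p$ is continuous and positive at $x$, then Equation~\ref{eq:goal} holds.
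\end{corollary}
\begin{proof}[Proof of both corollaries] See Appendix~\ref{app:cor}. \end{proof}

Corollary~\ref{cor:curved} assumes nothing about the distribution away from $x$, so it applies to separated unions of submanifolds of different dimensions. It thus contains Theorem 1 and Corollary 1 of \citet{leung2025}, who first settled the non-linear case conjectured in \citep{kamkari2024}.

\section{Conclusions, Limitations, and Future Work}

We have proved the soundness of FLIPD by differentiating a one-dimensional convolution. The argument shows that neither flatness nor finite moments matter: it suffices that small balls around $x$ have probability asymptotically proportional to $r^d$. Like the original theorem, our results are pointwise limits for the exact density, and they do not address the error of a learned score. Our proof also uses the smoothness of $k$, so it does not recover the uniform-noise theorem of \citep{leung2025}. Equation~\ref{eq:slope} below expresses the bias of FLIPD exactly at every noise level, and may be useful for studying how that level should be chosen.

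\appendix

\section{Proofs and Derivations}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We repeat the statement. The only thing the proof takes from the main text is the definition of $\varrho$ in Equation~\ref{eq:rho}.

\begin{restated}
Suppose that $X$ takes values in a $d$-dimensional affine subspace $\mathcal{L}\subseteq\R^D$, on which it has density $p$. At every $x\in\mathcal{L}$ where $p$ is continuous and positive,
\[
    \lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta) = d-D.
\]
\end{restated}

\begin{proof}
Let $m(u)=e^{-du}\,\Prob(\norm{X-x}\le e^u)$. This is the volume $\omega_d$ of the unit ball times the average of $p$ over the ball in $\mathcal{L}$ with centre $x$ and radius $e^u$. By continuity, $m(u)\to c\coloneqq\omega_d\,p(x)>0$ as $u\to-\infty$. Since also $0\le m(u)\le e^{-du}$, the function $m$ is bounded on $\R$.

Let $k(u)=\exp\big((d+2)u-\tfrac12e^{2u}\big)$. The derivative of $\exp(-\tfrac12e^{2u})$ is $-e^{-du}k(u)$, so for every $r\ge0$,
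\[
    \exp\left(-\tfrac12e^{-2\delta}r^2\right) = \int_\R \mathbf{1}\{r\le e^u\}\,e^{-d(u-\delta)}\,k(u-\delta)\,\rd u.
\]
Setting $r=\norm{X-x}$ and taking expectations gives, by Tonelli's theorem,
\[
    \varrho(x,\delta) = (2\pi)^{-D/2}\,e^{(d-D)\delta}\int_\R m(u)\,k(u-\delta)\,\rd u.
\]

Both $k(u)$ and $k'(u)=(d+2-e^{2u})k(u)$ are bounded in absolute value by a multiple of $e^{-|u|}$. As $m$ is bounded, dominated convergence lets us differentiate under the integral and then, after shifting $u$ by $\delta$, pass to the limit:
\begin{equation}\label{eq:slope}
    \frac{\partial}{\partial\delta}\log\varrho(x,\delta)
    = d-D-\frac{\int_\R m(\delta+u)\,k'(u)\,\rd u}{\int_\R m(\delta+u)\,k(u)\,\rd u}
    \;\xrightarrow[\delta\to-\infty]{}\;
    d-D-\frac{c\int_\R k'(u)\,\rd u}{c\int_\R k(u)\,\rd u}.
\end{equation}
The last denominator is positive, and the last numerator is zero because $k$ vanishes at $\pm\infty$.
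\end{proof}

\subsection{Proofs of Corollaries \ref{cor:balls} and \ref{cor:curved}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:balls}]
The hypothesis says that $m(u)\to c\in(0,\infty)$ as $u\to-\infty$. From that point on, the proof in Appendix~\ref{app:main} applies unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:curved}]
By Corollary~\ref{cor:balls}, it suffices to show that $r^{-d}\,\Prob(\norm{X-x}\le r)\to\omega_d\,p(x)$ as $r\searrow0$. If $d=0$, then $x$ is isolated in $\mathcal{M}$ and the probability equals $p(x)$ for small $r$.

Let $d\ge1$. After a rigid motion, $x=0$ and $\mathcal{M}$ is parameterized near $0$ by $\phi(y)=(y,h(y))$, where $h$ is a $C^1$ map from a neighbourhood of $0\in\R^d$ to $\R^{D-d}$ with $h(0)=0$ and Jacobian $\nabla h(0)=0$. In these coordinates, $X$ has density
\[
    q(y)=p\big(\phi(y)\big)\sqrt{\det\big(I_d+\nabla h(y)^\top\nabla h(y)\big)},
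\]
which is continuous at $0$ with $q(0)=p(x)$. Since $\norm{\phi(y)}\ge\norm{y}$, substituting $y=rz$ gives, for small $r$,
\[
    r^{-d}\,\Prob\big(\norm{X}\le r\big)=\int_{\norm{z}<1}\mathbf{1}\big\{\norm{\phi(rz)}\le r\big\}\,q(rz)\,\rd z.
\]
The integrand is uniformly bounded for small $r$. It tends to $p(x)$ for each $z$, because $\norm{\phi(rz)}/r\to\norm{z}<1$. By dominated convergence, the integral tends to $\omega_d\,p(x)$.
\end{proof}

\end{document}
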